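# Practical Safety of Sampled-Data Systems beyond One-Step Consistency via Bounds on Control Effort

Claude

*Autonomous unpublished manuscript*

**Abstract.** A barrier condition imposed on an approximate discrete time model gives practical safety when the model is one-step consistent. For Runge–Kutta models, consistency is known when the inputs are bounded uniformly in the sample period $h$. We show that on a class of nonlinear integrator chains of length $r\ge2$, the barrier condition forces inputs of order $h^{1-r}$ and can exclude consistency. We then replace consistency by a bound on the applied inputs. For systems with a scaling structure of degree $r$, a compact non-trapping constraint set, bounded initial states and a model of order $p\ge r$, practical safety holds whenever the integral of $\|u\|^{(p+1)/r}$ over unit time intervals is $o(h^{-p})$. The guarantee is quantitative and extends between samples. Its threshold is sharp for all $p\ge r$. For fully actuated chains with a smooth concave barrier and a compact constraint set, we construct a convex controller with violation $O(h)$ and inputs of the least possible order on compact initial sets.

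## I. Introduction

A digital safety filter chooses each input from a prediction of the next state, and for a nonlinear plant that prediction is rarely exact. Sampling faster shortens the prediction, but it can also make the filter act more forcefully, which degrades the model. This paper determines how forcefully a filter may act before its model stops certifying safety.

Control Barrier Functions (CBFs) [2] have been adapted to sampling through margins [3] and through input-to-state safety [4]. Recent work treats constraints of high relative degree using predicted barrier values [5] or Taylor expansions with bounded remainders [6]–[8]. These last four results give exact safety, provided a tightened constraint is feasible and the dynamics or inputs obey fixed bounds.

Taylor, Dorobantu, Cosner, Yue and Ames [1] instead impose an untightened condition on an approximate model, following the stabilization framework of [9], [10]. Their main theorem states that a Sampled-Data Barrier Function for a one-step consistent model makes the exact system practically safe. They verify consistency for Runge–Kutta models when the controllers are bounded uniformly in $h$. Without such a bound, designs on approximate models are known to be able to fail [10]. For the position constraints that motivate the synthesis in [1], however, no such bound is available.

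In Section II we describe *graded systems of degree $r$*. They include all locally Lipschitz control affine systems ($r=1$), smooth mechanical systems ($r=2$), and a class of integrator chains of any length. In Section III we show that on these chains the barrier condition forces inputs of order $h^{1-r}$. We also give a plant and a model for which the two hypotheses of the theorem of [1] cannot hold together.

Our main result is given in Section IV. Its first part needs only time averages of the model error in the constrained coordinates. It contains the theorem of [1], with coercivity understood as in Remark 2. Its second part assumes no closed-loop consistency. For a graded system, a compact non-trapping constraint set, bounded initial states and a model of order $p\ge r$, it covers every barrier controller whose applied inputs satisfy

$$\|u\|=o\big(h^{-rp/(p+1)}\big),$$

and it needs this bound only in an integral sense. The exponent exceeds the unavoidable $r-1$ exactly when $p\ge r$. We prove that $o$ cannot be replaced by $O$ and that non-trapping cannot be omitted. Section V constructs a convex controller that attains the exponent $r-1$ for fully actuated chains with a smooth concave barrier and a compact constraint set. The main result is proved in the text, and the supporting results in the appendix.

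## II. Sampled-Data Control

Consider the system

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$

with $f$ and $g$ locally Lipschitz. Write $x=(y,z)$, where $y=Px\in\mathbb R^\ell$ collects the constrained coordinates. The block $z$ may be absent, in which case $P=I$. For a nonempty set $\mathcal C_0\subseteq\mathbb R^\ell$, define

$$\mathcal C=\{x: Px\in\mathcal C_0\},\qquad d(x)=\operatorname{dist}(Px,\mathcal C_0).$$

A controller $k_h$ is defined on a set $\mathcal X\supseteq\mathcal C$. With $t_k=kh$ and $x_k=x(t_k)$, the input $u_k=k_h(x_k)$ is held on $[t_k,t_{k+1})$. We write $F_h^e(x,u)$ for the exact state after one period and $F_h(x,u)$ for its approximation. The model is *one-step consistent* on a set [1], [9] if, on that set and for small $h$,

$$\|F_h^e(x,k_h(x))-F_h(x,k_h(x))\|\le h\rho(h), \tag{2}$$

where $\rho(h)\to0$ as $h\to0$.

Large inputs produce fast motion, which we describe by rescaling time. Give each coordinate $z_i$ a weight $w_i>0$. Let $\Lambda_\omega$ be the linear map that fixes $y$ and multiplies $z_i$ by $\omega^{w_i}$. The *speed* of a state is $[x]=\max_i|z_i|^{1/w_i}$, with $[x]=0$ if $z$ is absent. Thus $[\Lambda_\omega x]=\omega[x]$. The next definition is a version of homogeneous approximation at infinity [11].

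**Definition 1** (*Graded System*). System (1) is *graded of degree* $r\in\mathbb N$ if the maps

$$f_\omega(x)=\omega^{-1}\Lambda_\omega^{-1}f(\Lambda_\omega x),\qquad g_\omega(x)=\omega^{r-1}\Lambda_\omega^{-1}g(\Lambda_\omega x)$$

are bounded and Lipschitz on each compact set, uniformly in $\omega\ge1$, and $f_\omega$ converges locally uniformly to some $f_\infty$ as $\omega\to\infty$. It is *$p$-smooth* if $p=1$, or if these maps are also uniformly bounded in $C^p$ on each compact set.

If $x(t)$ solves (1), then $\xi(\tau)=\Lambda_\omega^{-1}x(t'+\tau/\omega)$ solves

$$\xi'=f_\omega(\xi)+g_\omega(\xi)\,\omega^{-r}u. \tag{3}$$

The field $f_\infty$ is locally Lipschitz, and $f_\infty(y,0)=0$.

Every system (1) is graded of degree one with $P=I$. Our main examples of higher degree are *chains of length $r$*:

$$\dot\zeta_j=\zeta_{j+1}\quad(j<r),\qquad \dot\zeta_r=a(x)+B(\zeta_1)u. \tag{4}$$

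Here $x=(\zeta_1,\dots,\zeta_r)$, $y=\zeta_1$, and $\zeta_j\in\mathbb R^\ell$ has weight $j-1$. We require that $a$ be a polynomial in $\zeta_2,\dots,\zeta_r$ of weighted degree at most $r$, and that its coefficients and $B$ be smooth functions of $\zeta_1$. A chain is graded of degree $r$ and $p$-smooth for all $p$, and $f_\infty$ retains only the terms of $a$ of weighted degree $r$. Smooth mechanical systems $D(y)\ddot y+C(y,\dot y)\dot y+G(y)=H(y)u$, fully actuated or not, are chains of length two.

We measure the rate of motion over a sample period by

$$\Omega(x,u)=1+[x]+\|u\|^{1/r}.$$

**Lemma 1.** *For a graded system and a compact set $Y\subset\mathbb R^\ell$, there are $\theta_0,c_0>0$ with the following property. If $Px\in Y$ and $h\Omega(x,u)\le\theta_0$, then the solution $\varphi$ from $x$ with constant input $u$ exists on $[0,h]$ and satisfies*

$$\|P\varphi(t)-Px\|\le c_0h\Omega(x,u),\qquad \Omega(\varphi(t),u)\ge\tfrac12\Omega(x,u).$$

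**Definition 2** (*Model of Order $p$*). A family $\{F_h\}$ is a *model of order $p$* for a graded system if, for every compact $Y\subset\mathbb R^\ell$, there are $\theta_0,c_0>0$ such that

$$\|PF_h^e(x,u)-PF_h(x,u)\|\le c_0\big(h\Omega(x,u)\big)^{p+1} \tag{5}$$

whenever $Px\in Y$ and $h\Omega(x,u)\le\theta_0$.

Unlike (2), this property does not involve a controller. For synthesis we will use the $r$-stage Runge–Kutta scheme

$$\eta_1=x,\qquad \eta_{i+1}=x+\frac{h}{r+1-i}\big(f(\eta_i)+g(\eta_i)u\big),\qquad F_h=\eta_{r+1}, \tag{6}$$

which is the midpoint rule when $r=2$. On a chain, successive substitution gives

$$PF_h(x,u)=\sum_{j=0}^{r-1}\frac{h^j}{j!}\zeta_{j+1}+\frac{h^r}{r!}\big(a(x)+B(\zeta_1)u\big). \tag{7}$$

This is the output of the truncated Taylor model of [12].

**Theorem 1.** *For a $p$-smooth graded system, every explicit Runge–Kutta method of classical order $p$ is a model of order $p$. For a chain of length $r$, the scheme (6) is a model of order $r$.*

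## III. Sampled-Data Control Barrier Functions

In this section we recall the notions of safety and barrier function from [1], and examine the inputs they require.

**Definition 3** (*Practical Safety*). The closed loop is *practically safe from* $\mathcal K\subseteq\mathcal C$ if, for every $R>0$ and all sufficiently small $h$, each exact trajectory starting in $\mathcal K$ is defined for all $k$ and satisfies $d(x_k)\le R$.

For $\mathcal K=\mathcal C$ this is practical safety in the sense of [1], since the set of reachable sampled states is forward invariant.

**Definition 4** (*Sampled-Data Barrier Function*). Functions $s_h:\mathcal X\to\mathbb R$ form a *Sampled-Data Barrier Function* (SD-BF) for $\{(k_h,F_h)\}$ if there are an extended class $\mathcal K$ function $\alpha$, constants $M,\varepsilon>0$ and $h^*\in(0,1]$, and numbers $\delta(R)>0$ for $R>0$, such that the following hold for $h<h^*$. Here $\mathcal N=\{x\in\mathcal X:d(x)<\varepsilon\}$.

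- **(B1)** $\mathcal C=\{s_h\ge0\}$, and $h\alpha(s_h)\le s_h$ on $\mathcal C$.
- **(B2)** $|s_h(x)-s_h(x')|\le M\|Px-Px'\|$ for $x,x'\in\mathcal N$.
- **(B3)** If $x\in\mathcal X$ and $s_h(x)\ge-\delta(R)$, then $d(x)\le R$.
- **(B4)** For $x\in\mathcal N$, the prediction $\hat x=F_h(x,k_h(x))$ lies in $\mathcal X$, and $s_h(\hat x)\ge s_h(x)-h\alpha(s_h(x))$.

On a chain, (B4) must cancel any outward velocity at the boundary within one period. The next result quantifies the cost.

**Theorem 2.** *Consider a chain of length $r\ge2$, a model of order $p\ge r$, and controllers admitting an SD-BF. At every $x\in\mathcal C$ with $\liminf_{h\to0}\operatorname{dist}(\zeta_1+h\zeta_2,\mathcal C_0)/h>0$,*

$$\liminf_{h\to0}\;h^{r-1}\|k_h(x)\|>0.$$

Such states exist whenever $\mathcal C_0$ is compact or a halfspace: take $\zeta_2$ to be the outward normal of a supporting hyperplane at $\zeta_1$. The boundedness assumption of [1, Theorem 1] then fails.

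*Remark 1.* Consistency itself can fail. Take $\ddot y=yu$, $\mathcal C_0=[1,3]$, the midpoint rule and $x=(1,-1)$. Conditions (B1) and (B4) force $u\ge2/h$. For $h\le1$, the error in the predicted velocity is then

$$\sum_{j\ge2}\frac{u^jh^{2j-1}}{(2j-1)!}\Big(1-\frac h{2j}\Big)\ge\frac h2 .$$

So no controller admitting an SD-BF satisfies (2) at this state.

A restriction on initial velocities is also needed in general. Take $\ddot y=-\dot y+u$, $s_h=1-y^2$ and the midpoint rule. From $(-1,-v)$ with $v>0$, the least-norm input satisfying (B4) gives

$$y(h)=-1-\frac{2v}{h}\Big(1-h+\frac{h^2}{2}-e^{-h}\Big),$$

which tends to $-\infty$ as $v\to\infty$.

*Remark 2.* The coercivity condition (B3) is stated in [1] only near $\mathcal C$, but the proof there uses it on all of $\mathcal X$. The local form alone is insufficient. Take $\dot x=u$, $F_h=x+hu-h^2$, $\alpha=\mathrm{id}$ and $s_h(x)=-xe^{-\max\{x,0\}}$. Then (B4) permits a step from $0$ to $h^2$, followed by an arbitrarily long step to the right.

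## IV. Practical Safety

We now state the main result. Its second part uses a geometric condition that prevents small inputs from building up large speeds inside the safe set.

**Definition 5** (*Non-Trapping Set*). For a graded system, a compact set $\mathcal C_0$ is *non-trapping* if every bounded solution $\xi:(-\infty,0]\to\mathcal C$ of $\xi'=f_\infty(\xi)$ has $[\xi]\equiv0$.

Every compact set is non-trapping when $P=I$. The same holds for chains in which $a$ has weighted degree below $r$, since a polynomial bounded on a half-line is constant. For mechanical systems, the condition says that no nonconstant geodesic of the inertia metric stays in $\mathcal C_0$ forever.

For an input signal extended by zero, define the maximal function

$$u^*(t)=\sup_{\tau>0}\frac1\tau\int_{t-\tau}^t\|u(t')\|\,dt'.$$

**Lemma 2.** *Let $\mathcal C_0$ be non-trapping for a graded system of degree $r$. There are $\varepsilon_1>0$ and $K\ge1$ such that every solution of (1) on $[0,T]$ with bounded measurable input and $d(x(t))\le\varepsilon_1$ throughout satisfies*

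$$[x(T)]\le K\Big(1+\min\{[x(0)],1/T\}+u^*(T)^{1/r}\Big). \tag{8}$$

This is a nonlinear, one-sided counterpart of the pointwise interpolation inequalities of [13], [14]. Its proof uses the doubling and rescaling method of [15].

Given an SD-BF, define for small $\mu\ge0$

$$\beta(\mu)=2M\mu-\alpha^{-1}(-M\mu).$$

This function is continuous and increasing, with $\beta(0)=0$. It is linear when $\alpha$ is linear.

**Theorem 3.** *Let $\{s_h\}$ be an SD-BF for $\{(k_h,F_h)\}$.*

**(a)** *There is $\mu_0>0$ with the following property. Let $h<h^*$, $x_0\in\mathcal C$ and $x_1,\dots,x_N\in\mathcal X$, and put $e_k=\|Px_{k+1}-PF_h(x_k,k_h(x_k))\|$. If $0\le\mu\le\mu_0$ and*

$$\sum_{k=i}^{j-1}e_k\le\mu\big(1+(j-i)h\big)\qquad(0\le i<j\le N), \tag{9}$$

*then $s_h(x_k)\ge-\beta(\mu)$ for all $k\le N$.*

**(b)** *Suppose that the system is graded of degree $r$, the model has order $p\ge r$, the set $\mathcal C_0$ is compact and non-trapping, and $\mathcal X\supseteq\{d<\varepsilon\}$. There are $c,\lambda_0>0$ with the following property. Let $h<h^*$, and let the exact closed loop from $x_0\in\mathcal C$ have issued the inputs $u_0,\dots,u_{N-1}$. Let $u$ be the held signal on $[0,t_N)$, extended by zero, and put*

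$$E=\sup_t\int_t^{t+1}\|u(t')\|^{(p+1)/r}dt',\qquad \lambda=h^p\big(1+[x_0]^p+E\big).$$

*If $\lambda\le\lambda_0$, then the solution exists on $[0,t_N]$, stays in $\mathcal N$, and satisfies*

$$s_h(x_k)\ge-\beta(c\lambda)\qquad(k\le N), \tag{10}$$

$$d(x(t))\le d(x_k)+c\lambda^{1/(p+1)}\qquad(k<N,\ t_k\le t\le t_{k+1}). \tag{11}$$

*The constants depend only on the system, the model, $\mathcal C_0$ and $\alpha,M,\varepsilon,\delta$.*

*Proof.* **(a)** Choose $\mu_0\le\varepsilon/8$ such that $\beta(\mu_0)$ is defined and at most $\delta(\varepsilon/4)$. Write $\sigma_k=s_h(x_k)$, $\hat x_k=F_h(x_k,k_h(x_k))$ and $b=-\alpha^{-1}(-M\mu)$. By (9), $e_k\le2\mu\le\varepsilon/4$.

Let $1\le j\le N$ and suppose that $\sigma_k\ge-\beta(\mu)$ for all $k<j$. For these $k$, (B3) gives $d(x_k)\le\varepsilon/4$. By (B1) and (B4), $s_h(\hat x_k)\ge\min\{\sigma_k,0\}$, so $d(\hat x_k)\le\varepsilon/4$ as well. Hence $x_{k+1}\in\mathcal N$, and (B2) gives

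$$\sigma_{k+1}\ge s_h(\hat x_k)-Me_k .$$

Let $i<j$ be the last index with $\sigma_i\ge-b$, which exists because $\sigma_0\ge0$. Then $\sigma_{i+1}\ge-b-Me_i$. For $i<k<j$ we have $-\alpha(\sigma_k)\ge M\mu$, and so $\sigma_{k+1}\ge\sigma_k+hM\mu-Me_k$. Summing and using (9),

$$\sigma_j\ge-b+(j-i-1)hM\mu-M\mu\big(1+(j-i)h\big)\ge-b-2M\mu=-\beta(\mu).$$

This proves (a) by induction.

**(b)** Take $\varepsilon_1<\varepsilon$ and $K$ from Lemma 2. Let $Y$ be the closed $\varepsilon_1$-neighborhood of $\mathcal C_0$, and take $\theta_0,c_0$ valid on $Y$ for both Lemma 1 and (5). The constant $c\ge5Kc_0$ is fixed in Step 2 and depends only on $K,c_0,p,r$. Choose $\lambda_0\le1$ such that

$$5K\lambda_0^{1/(p+1)}\le\min\{\theta_0,\varepsilon_1/(2c_0)\},\qquad c\lambda_0\le\mu_0,\qquad \beta(c\lambda_0)\le\delta(\varepsilon_1/2).$$

Put $q=(p+1)/r>1$ and $\vartheta=\lambda^{1/(p+1)}$. Since $h\|u_k\|^q\le E$ and $\lambda^{1/p}\le\vartheta$,

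$$h\le\vartheta,\qquad h[x_0]\le\vartheta,\qquad h\|u_k\|^{1/r}\le\vartheta\quad(k<N). \tag{12}$$

We show by induction on $j\le N$ that the solution exists on $[0,t_j]$, has $d\le\varepsilon_1$ there, and satisfies (10) for $k\le j$. This is clear for $j=0$. Assume it for some $j<N$.

**Step 1: One more period.** For $k\le j$, (8) and (12) give $h[x_k]\le3K\vartheta$. Therefore

$$h\Omega(x_k,u_k)\le5K\vartheta\le\theta_0 .$$

By Lemma 1 the solution extends to $t_{j+1}$, and $Px$ moves by at most $5Kc_0\vartheta\le\varepsilon_1/2$ during this period. This gives (11) for $k=j$. Since $d(x_j)\le\varepsilon_1/2$ by (B3), we have $d\le\varepsilon_1$ on $[0,t_{j+1}]$.

**Step 2: Accumulated error.** For $k\le j$, (5) and Lemma 1 give

$$e_k\le c_0\,2^{p+1}h^p\int_{t_k}^{t_{k+1}}\Omega(x(t),u(t))^{p+1}dt .$$

Between sample times $\|u(t)\|\le u^*(t)$. Hence (8) gives, with $c_1$ depending only on $K$ and $p$,

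$$\Omega(x(t),u(t))^{p+1}\le c_1\Big(1+\min\{[x_0],1/t\}^{p+1}+u^*(t)^q\Big).$$

The middle term has integral $(1+1/p)[x_0]^p$ over $(0,\infty)$.

For the last term, fix an interval $[t',t'+1]$. By Hölder's inequality, averages of $\|u\|$ over intervals of length at least one are at most $2E^{1/q}$. Shorter averages ending in $[t',t'+1]$ involve only the restriction of $u$ to $[t'-1,t'+1]$. The Hardy–Littlewood inequality [16] states that $\|v^*\|_{L^q}\le\frac q{q-1}\|v\|_{L^q}$ for $q>1$. Applied to this restriction, it yields

$$\int_{t'}^{t'+1}u^*(t)^q\,dt\le\Big(2^q+2\Big(\frac q{q-1}\Big)^q\Big)E .$$

An interval of length $L$ is covered by at most $1+L$ unit intervals. So $x_0,\dots,x_{j+1}$ satisfy (9) with $\mu=c\lambda$, for a constant $c$ depending only on $K,c_0,p,r$. Part (a) gives (10) for $k=j+1$, which completes the induction. ∎

Part (a) is an estimate of the input-to-state safety type [17]. Part (b) derives its hypothesis from the inputs alone, with no assumed bound on the unconstrained states after time zero.

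**Corollary 1.** *Let $\{s_h\}$ be an SD-BF.*

1. *Suppose that for small $h$ the exact trajectories from $\mathcal C$ exist and stay in $\mathcal X$. Suppose also that (2) holds on $\mathcal X\cap\{d<\varepsilon'\}$ for some $\varepsilon'>0$, possibly only in the coordinates $y$. Then the closed loop is practically safe from $\mathcal C$, and $s_h(x_k)\ge-\beta(\rho(h))$ for small $h$.*
2. *Under the hypotheses of Theorem 3(b), suppose that $E=o(h^{-p})$, uniformly in $N$ and over a bounded set $\mathcal K\subseteq\mathcal C$ of initial states. Then the closed loop is practically safe from $\mathcal K$, and $\sup_{t\ge0}d(x(t))\to0$ uniformly on $\mathcal K$. In particular, this holds if the applied inputs are uniformly $o(h^{-rp/(p+1)})$.*

*Proof.* For the first claim, take $h$ so small that $\rho(h)\le\mu_0$ and $\beta(\rho(h))\le\delta(\varepsilon'/2)$. Apply part (a) with $\mu=\rho(h)$, inductively in $N$. For the second claim, $\lambda\to0$ uniformly, so (10), (11) and (B3) apply for every $N$. ∎

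The first claim with $P=I$ recovers [1, Theorem 3]. The second remains true for initial speeds that grow as $o(1/h)$.

*Remark 3.* Consider the configuration constraints simulated in [1]. For the pendulum $\ddot y=\sin y+u$, the midpoint rule predicts $y$ to within $h^2$ for all states and inputs. The first claim therefore gives sampled violation $O(h)$ from all of $\mathcal C$.

For the double pendulum, every compact set of angles in $\mathbb R^2$ is non-trapping. Its inertia matrix depends only on $y_2$, so $\varpi=D_{11}\dot y_1+D_{12}\dot y_2$ is constant along geodesics. The function $y_1+\int_0^{y_2}D_{12}/D_{11}$ has time derivative $\varpi/D_{11}$, so a geodesic bounded on a half-line has $\varpi=0$. Its constant energy is then $\dot y_2^2\det D/(2D_{11})$, which must vanish because $y_2$ is bounded. The midpoint rule thus tolerates torques $o(h^{-4/3})$, while Theorem 2 requires order $h^{-1}$.

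We next show that part (b) is sharp. Recall that a Runge–Kutta method applied to $\dot y=\nu y$ multiplies $y$ by $S(h\nu)$, where $S$ is its stability polynomial.

**Theorem 4.** *Let $p\ge r\ge1$. Consider an explicit Runge–Kutta method of order $p$ with $S(\nu)=e^\nu+\kappa\nu^{p+1}+O(\nu^{p+2})$ and $\kappa\ne0$.*

1. *There are a chain of length $r$, a compact non-trapping set $\mathcal C_0=\{s\ge0\}$, a state $x_0\in\mathcal C$ with $[x_0]=0$, and $c'>0$ with the following property. For each $\sigma\in(0,1)$ there are controllers on $\mathbb R^n$ for which $s\circ P$ is an SD-BF with $\alpha=\mathrm{id}$. For all small $h$, their exact trajectory from $x_0$ reaches $s<-\sigma$ at a sample time, using only inputs with $\|u_k\|^{(p+1)/r}\le c'\sigma h^{-p}$.*
2. *For $r=p=2$ and the midpoint rule, there is a chain for which this $\mathcal C_0$ fails to be non-trapping, and the same violation occurs with inputs bounded independently of $h$.*

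The condition $\kappa\ne0$ holds whenever $S$ has degree $p$. This covers the Euler, midpoint and classical fourth order methods, and extrapolated Euler methods of every order. In the first claim $\lambda\le c'\sigma+h^p$. Thus $o(h^{-p})$ cannot be replaced by any fixed positive multiple of $h^{-p}$, and for linear $\alpha$ the bound (10) is attained up to a constant factor.

## V. Control Synthesis

The effort $E$ can be monitored online, but Theorem 3 does not assert that a given controller keeps it small. In this section we add two convex constraints to the program of [1] and obtain a guarantee in advance.

Consider a chain of length $r\ge2$ with $B$ square and everywhere invertible, and use the model (6). Let $s:\mathbb R^\ell\to\mathbb R$ be concave and continuously differentiable, with $\mathcal C_0=\{s\ge0\}$ compact and $\max s>0$. Fix $\gamma>0$, $V\ge\gamma(1+\operatorname{diam}\mathcal C_0)$ and any nominal controller $k_d$. For $h<\min\{1,1/\gamma\}$, define the closed convex set

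$$\mathcal V_h(y)=\{v: s(y+hv)\ge(1-\gamma h)s(y)\}.$$

By (7), $PF_h(x,u)=y+h\int_0^1\pi(\tau)\,d\tau$, where $\pi$ is the predicted velocity:

$$\pi(\tau)=\sum_{j=0}^{r-2}\frac{(h\tau)^j}{j!}\zeta_{j+2}+\frac{(h\tau)^{r-1}}{(r-1)!}\big(a(x)+B(y)u\big). \tag{13}$$

We constrain the B-spline coefficients of $\pi$, a device familiar from motion planning [18]. Let $N_r$ be the $r$-fold convolution of the indicator of $[0,1]$, and put $b_i(\tau)=N_r(\tau+r-i)$ for $\tau\in[0,1]$ and $1\le i\le r$. The function $N_r$ is $C^{r-2}$ and supported on $[0,r]$. The $b_i$ are positive on $(0,1)$, sum to one, and form a basis of the polynomials of degree below $r$ [19]. Write

$$\pi=\sum_{i=1}^rv_ib_i,\qquad \bar b_i=\int_0^1b_i(\tau)\,d\tau .$$

Since $b_r(\tau)=\tau^{r-1}/(r-1)!$, the coefficients $v_1,\dots,v_{r-1}$ do not depend on $u$, and $v_r$ is an affine bijection of $u$. Define

$$
\begin{aligned}
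k_h(x)=\operatorname*{argmin}_u\;&\tfrac12\|u-k_d(x)\|^2\\
\text{s.t. }\;&\sum_{i=1}^r\bar b_iv_i\in\mathcal V_h(y),\qquad v_r\in\mathcal V_h(y),\qquad \|v_r\|\le V_h(x).
\end{aligned}\tag{14}
$$

The first constraint is exactly the barrier constraint of [1], and it is always feasible. The number $V_h(x)$ is the least value at least $V$ that makes (14) feasible, which is found by a second convex program. At states where the first two constraints are incompatible, only the first is kept.

**Theorem 5.** *Under these assumptions, $s\circ P$ is an SD-BF for (14) and (6). For every compact $\mathcal K\subset\mathcal C$ there are $c,h_0>0$, independent of $k_d$, such that the following hold for $h<h_0$ and $x_0\in\mathcal K$. The exact trajectory exists for all time, all three constraints are feasible at every sample, and*

$$d(x(t))\le ch\quad(t\ge0),\qquad \|u_k\|\le ch^{1-r}\quad(k\ge0),$$

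$$\|\dot y(t)\|\le V+ch\quad(t\ge2(r-1)h).$$

*Moreover, at each state with $\|\zeta_2\|<V$ and $\nabla s(y)\cdot\zeta_2+\gamma s(y)>0$, we have $k_h(x)=k_d(x)$ for all small $h$.*

By Theorem 2, the input order is the least possible under the barrier constraint. It gives $E=O(h^{1/r-r})=o(h^{-r})$, so the effort condition can be met at every relative degree. Because (14) limits the velocity directly, Theorem 5 needs no non-trapping assumption.

## VI. Conclusion

For graded systems with a compact non-trapping constraint set and bounded initial states, a barrier condition on a model of order $p\ge r$ gives practical safety under the effort bound $E=o(h^{-p})$, and this threshold is sharp. The result accommodates the unbounded inputs that position constraints require, including cases where one-step consistency is impossible. We have not determined when the unmodified controller of [1] meets the effort bound, or whether (14) can be refined to use large inputs only during an initial transient.

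## Appendix

### A. Proof of Lemma 1

Use (3) with $\omega=\Omega(x,u)$. The initial state lies in the compact set $\{P\xi\in Y,\ [\xi]\le1\}$, and $\|\omega^{-r}u\|\le1$. On the closed unit neighborhood of that set, the vector field is bounded by some $c_0$ independent of $\omega$. So for $\tau\le h\omega\le1/c_0$, the solution exists and moves by at most $c_0\tau$. Since $P\Lambda_\omega=P$, the first bound follows.

The speed is uniformly continuous on compact sets. For small $\theta_0$ we therefore have $[\xi(\tau)]\ge[\xi(0)]-1/2$. Multiplying by $\omega$ gives the second bound. ∎

### B. Proof of Theorem 1

Rescale as above and put $\theta=h\omega$. Runge–Kutta methods commute with linear changes of state and time. Hence $\Lambda_\omega^{-1}F_h(x,u)$ is one step of size $\theta$ for (3), and for small $\theta$ all stages lie in a fixed compact set.

The local error of a method of order $p$ is at most $c_0\theta^{p+1}$, where $c_0$ depends only on the method and on a $C^p$ bound for the vector field near the initial state [20, Theorem II.3.1]. This bound is uniform in $\omega$. For $p=1$ a Lipschitz bound suffices, because both the flow and the method differ from the Euler step by $O(\theta^2)$. Applying $P$ gives (5).

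For (6), formula (7) shows that the error is the remainder of the Taylor polynomial of degree $r$ of $P\xi(\tau)$. The $r$th derivative of this function is uniformly Lipschitz, so the remainder is $O(\theta^{r+1})$. ∎

### C. Proof of Theorem 2

We first record an estimate that is also used for Theorem 5. For a chain with $r\ge2$, put $J_h(x)=(\zeta_2,h\zeta_3,\dots,h^{r-2}\zeta_r)$.

**Lemma 3.** *If $\zeta_1$ and $J_h(x)$ range over bounded sets, then $h^{r-1}a(x)=O(h)$. If $h^{r-1}u$ is also bounded, then for small $h$ the solution $\varphi$ with constant input $u$ exists on $[0,h]$, and*

$$J_h(\varphi(h\tau))=\big(\pi,\pi',\dots,\pi^{(r-2)}\big)(\tau)+O(h)$$

*uniformly for $\tau\in[0,1]$, with $\pi$ as in (13).*

*Proof.* A monomial of $a$ with factors from the blocks $j_1,\dots,j_k$ is $O(h^{-\sum_i(j_i-2)})$. The sum is at most $r-2$. For $k\le1$ this follows from $r\ge2$ and $j_i\le r$, and for $k\ge2$ it follows from $\sum_i(j_i-1)\le r$. This proves the first claim.

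In the time $\tau=t/h$ we have $\zeta_1'=h\zeta_2$, and $J_h$ obeys an integrator chain driven by $h^{r-1}a+B(\zeta_1)h^{r-1}u$. While these variables stay in a fixed bounded set, $\zeta_1$ moves by $O(h)$, so the driving term stays within $O(h)$ of its initial value. Integration gives the stated estimate on that time interval. For small $h$, the estimate prevents exit from a sufficiently large fixed ball before $\tau=1$. ∎

To prove the theorem, suppose that $h^{r-1}k_h(x)\to0$ along a sequence $h\to0$. Then $\pi\to\zeta_2$ uniformly, and Lemma 3 gives $PF_h^e=\zeta_1+h\zeta_2+o(h)$. Also $h\Omega=O(h^{1/r})$, so by (5) the model error is $O(h^{(p+1)/r})=o(h)$. Thus $PF_h=\zeta_1+h\zeta_2+o(h)$. But (B1) and (B4) give $PF_h\in\mathcal C_0$, contradicting the assumption on $x$. ∎

### D. Proof of Lemma 2

Suppose that no such constants exist. Then for each $j\ge1$ there is a solution $x^j$ on $[0,T_j]$, with input $u^j$ and $d\le1/j$, such that

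$$v_j:=[x^j(T_j)]>j^2\Big(1+\min\{[x^j(0)],1/T_j\}+(u^j)^*(T_j)^{1/r}\Big). \tag{15}$$

Start at $t=T_j$. If some $t'\ge0$ in $[t-j/[x^j(t)],\,t]$ has $[x^j(t')]>2[x^j(t)]$, replace $t$ by $t'$ and repeat. The speed is bounded on $[0,T_j]$, so this stops at some time $T_j'$. Summing the steps gives $T_j-T_j'\le2j/v_j$. Put

$$\omega_j=[x^j(T_j')]\ge v_j,\qquad L_j=\min\{j,\omega_jT_j'\},\qquad \xi_j(\tau)=\Lambda_{\omega_j}^{-1}x^j(T_j'+\tau/\omega_j).$$

Then $\omega_j\to\infty$, $[\xi_j(0)]=1$, and $[\xi_j]\le2$ on $[-L_j,0]$. So the $\xi_j$ take values in one compact set.

The times involved lie in $[T_j-3j/v_j,\,T_j]$. The input of (3) therefore has $L^1$ norm on $[-L_j,0]$ at most

$$\omega_j^{1-r}\,\frac{3j}{v_j}\,(u^j)^*(T_j)\le3j\,v_j^{-r}(u^j)^*(T_j)\le3j^{1-2r}\to0 .$$

Consequently, uniformly for bounded $\tau\in[-L_j,0]$,

$$\xi_j(\tau)=\xi_j(0)+\int_0^\tau f_\infty(\xi_j(\tau'))\,d\tau'+o(1). \tag{16}$$

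**Case 1: $L_j$ is unbounded.** By (16) and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a bounded solution $\xi:(-\infty,0]\to\mathcal C$ of $\xi'=f_\infty(\xi)$. It has $[\xi(0)]=1$, which contradicts non-trapping.

**Case 2: $L_j$ is bounded.** For large $j$ we have $L_j=\omega_jT_j'$, so $v_jT_j\le L_j+2j<j^2$. Then (15) forces $v_j>j^2[x^j(0)]$, and hence $[\xi_j(-L_j)]\le j^{-2}$. Thus $\xi_j$ starts within $o(1)$ of a point $(y,0)$, which is an equilibrium of $f_\infty$. By (16) and Grönwall's inequality, $[\xi_j(0)]\to0$, a contradiction. ∎

### E. Proof of Theorem 4

**The system and barrier.** Take $y\in\mathbb C^2$ and $u\in\mathbb C^4$, viewed as real vectors, and the chain

$$y_j^{(r)}=u_jy_j+u_{j+2},\qquad j=1,2.$$

In this proof, subscripts on $y$ and $u$ denote components. Since $a=0$, every compact set is non-trapping. Let $x_0$ be the state at rest at $y=(1,1)$. Put

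$$\chi=\kappa\,\mathrm i^{p+1}\big(2^{p+1}+2(-1)^{p+1}\big)\ne0,$$

and choose $A\ge2$ such that $|e^{-\chi\tau}-1|\le1/3$ for $0\le\tau\le6/A$. Define

$$W=y_2\bar y_1^{\,2},\qquad \phi=2+A\operatorname{Re}\frac{W-1}{\chi},\qquad s=\min\{1,\ \phi,\ 4-\|y\|\}.$$

The function $s$ is locally Lipschitz and tends to $-\infty$ at infinity. So $\mathcal C_0$ is compact and (B1)–(B3) hold with $\alpha=\mathrm{id}$.

When $u_1=u_2=0$ the method is exact, because $p\ge r$. From any state, $u_3$ and $u_4$ can then place the predicted position at $(1,1)$, which satisfies (B4). It therefore suffices to build one finite exact trajectory from $x_0$ that satisfies (B4) at each step and ends with $s<-\sigma$. At a state visited more than once, the controller uses the input of the last visit. Along this trajectory we set $u_3=u_4=0$ and use

$$\theta=(2\sigma h)^{1/(p+1)},\qquad\omega=\theta/h,\qquad \nu_1=\mathrm i\omega,\qquad\nu_2=2\mathrm i\omega-\sigma\chi .$$

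**Acceleration.** We first reach the state with $y_j^{(k)}=\nu_j^k$ for $0\le k<r$. Rescaling by $\omega$ leaves the plant unchanged and makes the sample period $\theta$. The rescaled target $\xi_h$ converges as $h\to0$ to a state $\xi_\infty$ that does not depend on $\sigma$.

Let $U$ be an open ball about $(1,1)$ on which $s=1$ and $y_1y_2\ne0$. Choose a smooth curve $[0,1]\to U$ that starts at rest at $(1,1)$ and ends in the state $\xi_\infty$. Adding Hermite polynomials gives curves $y^\xi$ in $U$ with the same initial state and with final state $\xi$. They depend affinely on $\xi$ in a small closed ball about $\xi_\infty$, and they are generated by the uniformly bounded inputs $(y_j^\xi)^{(r)}/y_j^\xi$.

Sample and hold these inputs for $\lfloor1/\theta\rfloor$ periods. The trajectories converge uniformly to the reference trajectories, so the continuous endpoint map $\Phi_\theta$ converges uniformly to the identity. For small $h$, the map $\xi\mapsto\xi-\Phi_\theta(\xi)+\xi_h$ sends the ball into itself, and Brouwer's theorem gives $\xi$ with $\Phi_\theta(\xi)=\xi_h$.

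Predicted and current positions differ by $O(\theta)$, so both lie in $U$ and (B4) holds. The unscaled inputs are $O(\omega^r)$, with a constant independent of $\sigma$.

**Drift.** Reset time to zero and hold $u_j=\nu_j^r$. Then $y_j=e^{\nu_jt}$ and $W=e^{-\sigma\chi t}$. While $\sigma t\le6/A$, we have $\|y\|<2$, $\operatorname{Re}W\ge2/3$, and

$$\dot\phi=-A\sigma\operatorname{Re}W\le-\tfrac23A\sigma.$$

So for small $h$, some sample in this interval has $s<-\sigma$. We stop at the first one.

The model multiplies $y_j$ by $S(h\nu_j)$. Since $h=o(\theta)$ and $\theta^{p+1}=2\sigma h$, it multiplies $W$ by

$$S(h\nu_2)S(-\mathrm i\theta)^2=e^{-\sigma\chi h}\big(1+\chi\theta^{p+1}+o(h)\big)=1+\sigma\chi h+o(h).$$

The model thus predicts that $\phi$ increases by $A\sigma h\operatorname{Re}W+o(h)\ge\sigma h$, and the predicted position has norm below $3$. While $s\ge-\sigma$, the predicted barrier value is at least $\min\{1,s+\sigma h\}\ge(1-h)s$, which is (B4).

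All inputs satisfy $\|u\|^{(p+1)/r}=O(\omega^{p+1})=O(\sigma h^{-p})$. This proves the first claim.

**A trapping example.** For $r=p=2$, take

$$\ddot y_j=b(y_j)\dot y_j^2+u_jy_j+u_{j+2},$$

where $b$ is smooth and $b(y_j)=1/y_j$ for $|y_j|\ge1/2$. The uniform rotations $y=(e^{\mathrm it},e^{2\mathrm it})$ show that $\mathcal C_0$ is not non-trapping. By (7), the inputs $u_3,u_4$ again make (B4) feasible everywhere. With $u_3=u_4=0$ we have $(\log y_j)''=u_j$.

Starting from $x_0$, apply $(u_1,u_2)=(\mathrm i,2\mathrm i)\omega/T$ for the time $T=h\lceil\omega/h\rceil$. During this phase $W=1$ and $|y_j|=1$. Next apply $(0,-\sigma\chi/T')$ for the time $T'=h\lfloor1/(2Ah)\rfloor$. During this phase $|y_1|=1$ and $W=e^{-\chi\tau}$ with $0\le\tau\le1/(4A)$, so $\phi\ge5/3$.

In both phases the predictions are within $O(\theta)$ of the current position. Hence $s=1$ at both points, and (B4) holds.

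Finally apply $u=0$. Now $\dot y_j=\nu_jy_j$ and $\ddot y_j=\nu_j^2y_j$, so the midpoint rule predicts the position $S(h\nu_j)y_j$. The drift argument applies from the current value of $W$. All inputs used are bounded independently of $h$. ∎

### F. Proof of Theorem 5

Let $y_*$ maximize $s$, and put $s_*=s(y_*)$. Concavity along the segment from $y_*$ to $y$ gives

$$\operatorname{dist}(y,\mathcal C_0)\le\frac{\operatorname{diam}\mathcal C_0}{s_*}\max\{0,-s(y)\}, \tag{17}$$

which implies (B3). Conditions (B1) and (B2) are immediate with $\alpha(s)=\gamma s$. The first constraint of (14) is (B4). It is feasible because $\gamma(y_*-y)\in\mathcal V_h(y)$ and $v_r$ can take any value.

Let $Y$ be the closed unit neighborhood of $\mathcal C_0$, and put $\psi(y,v)=\nabla s(y)\cdot v+\gamma s(y)$. By concavity, $v\in\mathcal V_h(y)$ implies $\psi(y,v)\ge0$. Conversely, on any compact set of pairs $(y,v)$ where $\psi>0$, we have $v\in\mathcal V_h(y)$ for all small $h$. At a fixed state with $u=k_d(x)$, every $v_i$ tends to $\zeta_2$ as $h\to0$. This proves the last claim of the theorem.

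**Step 1: Feasibility.** Suppose that $y\in Y$ and $\|v_i\|\le L$ for $i<r$. Wherever $\nabla s=0$ we have $s=s_*>0$. By compactness there is $A>0$ such that

$$\bar b_rA\|\nabla s\|^2-L\|\nabla s\|+\gamma s>0\quad\text{on }Y .$$

For $v_r=A\nabla s(y)$, the left side bounds both $\psi(y,v_r)$ and $\psi(y,\sum_i\bar b_iv_i)$ from below. Hence for small $h$ all three constraints are feasible, and $V_h(x)\le Q(L)$ for some $Q(L)\ge V$ independent of $h$.

Suppose in addition that

$$\psi(y,v_i)\ge-\tfrac12\bar b_r\gamma s_*\qquad(i<r). \tag{18}$$

The choice $v_r=\gamma(y_*-y)$ has norm at most $V$ and satisfies $\psi(y,v_r)\ge\gamma s_*$. Since $\psi$ is affine in $v$, also $\psi(y,\sum_i\bar b_iv_i)\ge\bar b_r\gamma s_*/2$. So $V_h(x)=V$ for small $h$.

**Step 2: The coefficients shift.** The derivatives of order at most $r-2$ of $b_r$ vanish at $0$, and those of $b_1$ vanish at $1$. Those of $b_{i+1}$ at $1$ equal those of $b_i$ at $0$. Hence one fixed linear isomorphism sends $J_h(x)=(\pi,\dots,\pi^{(r-2)})(0)$ to $(v_1,\dots,v_{r-1})$ and sends $(\pi,\dots,\pi^{(r-2)})(1)$ to $(v_2,\dots,v_r)$.

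Suppose that $y\in Y$ and all $r$ coefficients are bounded. Then $J_h(x)$ and $h^{r-1}(a+Bu)$ are bounded. By Lemma 3 and the invertibility of $B$, so is $h^{r-1}u$. Lemma 3 now shows that the solution exists for one period, with

$$\dot y(h\tau)=\pi(\tau)+O(h),\qquad \|PF_h^e-PF_h\|=O(h^2), \tag{19}$$

$$\|v_i(F_h^e(x,u))-v_{i+1}(x,u)\|\le c_2h\qquad(i<r). \tag{20}$$

The constants are uniform once the bound on the coefficients is fixed.

**Step 3: Induction.** Put $\hat v_i=v_i(x_0)$ for $i<r$, and let $\hat v_{k+r}$ be the value of $v_r$ chosen at step $k$. Let $L_0$ bound the initial coefficients for $x_0\in\mathcal K$ and $h\le1$. Define $L_{k+1}=\max\{L_k,Q(L_k+1)\}$ for $k<r-1$, and $L_{k+1}=L_k$ afterwards. Fix the constants of Step 2 for the bound $L_{r-1}+1$.

We claim that for small $h$ and every $k$,

$$Px_k\in Y,\qquad\|\hat v_j\|\le L_k\quad(j<k+r),\qquad\|v_i(x_k)-\hat v_{k+i}\|\le(r-i)c_2h\quad(i<r).$$

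This holds for $k=0$. Assume it through step $k$. Then $\|v_i(x_k)\|\le L_k+1$, so (14) is feasible by Step 1.

If $k<r-1$, Step 1 gives $\|\hat v_{k+r}\|\le L_{k+1}$. If $k\ge r-1$, each $\hat v_{k+i}$ with $i<r$ was chosen at step $k+i-r\ge0$, and so $\psi(Px_{k+i-r},\hat v_{k+i})\ge0$. Since that step the position has moved by $O(h)$. Uniform continuity of $\psi$ on compact sets gives (18) at $x_k$, so $\|\hat v_{k+r}\|\le V\le L_{k+1}$.

In both cases Step 2 applies, and (20) gives the third part of the claim at step $k+1$. By (19), all model errors so far are $O(h^2)$. Theorem 3(a) with $\mu=O(h)$, together with (17), gives $d(x_{k+1})=O(h)$, and so $Px_{k+1}\in Y$. None of the smallness conditions on $h$ depends on $k$, which proves the claim.

The input bound now follows from Step 2. By (19) the velocity is bounded, so $d(x(t))=O(h)$ between samples as well. For $k\ge2(r-1)$, all coefficients have norm at most $V+O(h)$. Since $\pi(\tau)$ is a convex combination of them, (19) gives the velocity bound. ∎
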